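# Depth and the Approximation Rate of Deep Log-Sum-Exp Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Deep Log-Sum-Exp (Deep-LSE) network of Conti and Morelli is convex by construction and can approximate any continuous convex function. The known quantitative form of this property gives the error $N^{-2/d}$ with $N$ neurons in dimension $d$, and depth plays no role in it. We prove that $L$ layers approximate every convex function of Hölder smoothness $s>2$ with error $N^{-\rho_L+o(1)}$, where
$$\rho_L=\frac2d\sum_{j=0}^{L-1}\Big(\frac{s-2}{sd}\Big)^j .$$
The Hessian of the target may be degenerate. In one dimension, which is the case of an implied volatility curve, we prove a matching lower bound at every depth, with no restriction on weights or temperatures. The exact exponent there is $s\big(1-(1-2/s)^L\big)$, so each added layer gives a polynomial gain. A convergence rate for the sieve estimator follows.

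## 1 Introduction

A standard way to recover a risk-neutral density from option quotes begins by fitting a curve to implied volatilities. Conti and Morelli (2025) introduced the Deep-LSE network for this step. It combines the input convex networks of Amos, Xu, and Kolter (2017) with the log-sum-exp models of Calafiore, Gaubert, and Possieri (2020). Their Theorem 3.7 states that the network approximates any continuous convex function uniformly on a compact convex set, and they use it to obtain consistency of a sieve estimator. The theorem does not say how many neurons are needed, or whether several layers do better than one.

Quantitative results for convex networks mostly pass through maxima of affine functions. With $N$ pieces, these approximate Lipschitz convex functions at the rate $N^{-2/d}$ (Dudley 1974; Bronshtein and Ivanov 1975; Balázs, György, and Szepesvári 2015). Lemaire, Pagès, and Yeo (2024) deduce the bound $O(N^{-2/d}+T\log N)$ for a log-sum-exp layer at temperature $T$. Park and Kim (2026) obtain the corresponding gradient rate $N^{-1/d}$ and transfer it to input convex networks. For quadratic targets, Hundrieser, Kong, and Schmidt-Hieber (2026) obtain much faster approximation with a deep maxout architecture. Zhou and Simonetto (2026) study regression with smooth input convex networks and leave statistical rates open.

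A maximum of $N$ affine functions cannot beat $N^{-2/d}$, even for $|x|^2$. To benefit from smoothness, a network must therefore use its temperatures for more than imitating a maximum. This is hardest where the Hessian of the target degenerates, because convexity leaves no room for corrections there. We know of no published rate faster than $N^{-2/d}$ for a convex network on a whole Hölder ball of convex functions.

This paper makes two contributions. First, it proves such a rate for the Deep-LSE network in every dimension and at every depth $L\ge2$. The construction uses bounded parameters, so it also gives a rate for the sieve estimator. Second, it determines the exact approximation exponent of the one-dimensional network at every depth. For $d\ge2$, we prove that the exponent is exact only when $L=1$, which is enough to separate one layer from two.

Section 2 recalls the model and states the results. Section 3 concludes. The proofs are in the Appendix.

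## 2 Deep Log-Sum-Exp Neural Network

Set $z_0=0$. Layer $\ell=1,\dots,L$ has $K_\ell$ neurons and a temperature $T_\ell>0$, and it computes
$$S^{(\ell)}_k(x)=\alpha^{(\ell)}_kz_{\ell-1}(x)+a_k^{(\ell)\top}x+b^{(\ell)}_k,\qquad z_\ell(x)=T_\ell\log\sum_{k=1}^{K_\ell}e^{S_k^{(\ell)}(x)/T_\ell},$$
with recursion weights $\alpha_k^{(\ell)}>0$. The output $y=z_L+c_{\rm out}$ is convex in $x\in\mathbb R^d$. Let $\mathcal D_{L,N}$ be the class of all such outputs with $\sum_\ell K_\ell\le N$. These networks have $O(dN)$ parameters.

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior. Fix $s>2$ and put $m=\lceil s\rceil-1$. The class $\mathcal C^s$ consists of the functions on $\mathbb R^d$ that are convex on $\mathcal X$, whose partial derivatives of orders $0,\dots,m$ are bounded by one, and whose partial derivatives of order $m$ are $(s-m)$-Hölder with constant one. The worst-case error is
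$$\mathcal E_L(N)=\sup_{f\in\mathcal C^s}\ \inf_{y\in\mathcal D_{L,N}}\ \sup_{x\in\mathcal X}|y(x)-f(x)| .$$
Define
$$\gamma=1-\frac2s,\qquad \rho_0=0,\qquad \rho_\ell=\frac{2+\gamma\rho_{\ell-1}}{d}=\frac2d\sum_{j=0}^{\ell-1}\Big(\frac\gamma d\Big)^j. \tag{2.1}$$
These exponents increase strictly from $\rho_1=2/d$ to the limit $2/(d-1+2/s)$.

### 2.1 Universal Approximation

**Theorem 2.1 (Approximation rate with $L$ layers).** *Let $d,L\ge1$, $s>2$ and $\eta>0$. For all sufficiently large $N$,*
$$\mathcal E_L(N)\le N^{-\rho_L+\eta}.$$
*The bound is attained by networks with $c_{\rm out}=0$, $\alpha_k^{(\ell)}<1$, $T_\ell\le1$ and $|a_k^{(\ell)}|,|b_k^{(\ell)}|\le S_0$, where $S_0$ depends only on $d$, $s$ and $\mathcal X$.*

Smooth convex functions are dense among continuous convex functions, so this result contains Theorem 3.7 of Conti and Morelli (2025).

The construction rests on the fact that a layer at temperature $t$ can reproduce a smoothed target far more accurately than $t$. This works wherever the Hessian is stable on the region in which the target stays within $t$ of its tangent plane. The remaining points form a thin set, which is passed to a colder layer. Through its recursion weights, the colder layer inherits most of the curvature already built and pays only for the rest. With temperatures near $t_1>\dots>t_L$, layer $\ell$ needs about $t_{\ell-1}^{\gamma/2}t_\ell^{-d/2}$ neurons. Equating these costs gives (2.1). The proof is in Appendices A.1 and A.2.

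### 2.2 Lower Bounds

**Theorem 2.2 (Exact exponent at every depth).** *Let $d=1$, $L\ge1$, $s>2$ and $\eta>0$. For all sufficiently large $N$, we have $\mathcal E_L(N)\ge N^{-\rho_L-\eta}$. Hence*
$$\lim_{N\to\infty}\frac{\log(1/\mathcal E_L(N))}{\log N}=s\Big(1-\big(1-\tfrac2s\big)^L\Big).$$

The hard target has curvature at many nested scales. We show that each layer can supply curvature at only a limited number of these scales, however the later layers rescale it. The proof is in Appendix A.3, together with the following elementary complement.

**Proposition 2.3 (One layer).** *For every $d\ge1$ and $s>2$, there is $c>0$ such that $\mathcal E_1(N)\ge cN^{-2/d}/\log(2N)$.*

Thus two layers are polynomially better than one in every dimension. In one dimension, $L+1$ layers are polynomially better than $L$ for every $L$, and the exponents tend to $s$, the order of unconstrained spline approximation.

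**Example 2.4 (Two layers).** Conti and Morelli (2025) fit volatility curves with two layers. For $d=1$, the exact exponent of that architecture is $4-4/s$, against $2$ for one layer. When $s=4$, depths $1,2,3,4$ have exact exponents $2,\ 3,\ 7/2,\ 15/4$.

### 2.3 Sieve M-Estimation

Consider observations $Y_i=f_0(x_i)+\xi_i$ at arbitrary fixed points $x_1,\dots,x_n\in\mathcal X$, with i.i.d. centered sub-Gaussian errors. Write $Q_n(f)=n^{-1}\sum_i(Y_i-f(x_i))^2$ and $\|g\|_n^2=n^{-1}\sum_ig(x_i)^2$. Let $\mathcal F_n$ consist of the networks in $\mathcal D_{L,N}$ that obey the parameter bounds of Theorem 2.1, with $N=\lceil n^{1/(2\rho_L+1)}\rceil$.

**Theorem 2.5 (Rate of the sieve estimator).** *Suppose $f_0\in\mathcal C^s$, and let $\hat f_n\in\mathcal F_n$ satisfy $Q_n(\hat f_n)\le\inf_{\mathcal F_n}Q_n+O_p(1/n)$. For every $\eta>0$,*
$$\|\hat f_n-f_0\|_n^2=O_p\big(n^{-2\rho_L/(2\rho_L+1)+\eta}\big).$$

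For $L=1$, the exponent is $4/(d+4)$, as in Lipschitz convex regression (Balázs, György, and Szepesvári 2015). It increases with every further layer, and for $d=1$ it tends to $2s/(2s+1)$. The consistency result of Conti and Morelli (2025) assumes less about $f_0$ and the errors, but gives no rate. The proof is in Appendix A.4.

## 3 Concluding Remarks

Depth lets the Deep-LSE network exploit the smoothness of a convex target without any lower bound on its curvature. In one dimension, we have found the exact trade-off between depth, smoothness and size, up to a factor $N^{o(1)}$. We have not shown that $\rho_L$ is optimal when both $d\ge2$ and $L\ge2$, and that question remains open.

# Appendix

Appendix A.1 bounds the size of the set on which the Hessian of the target is unstable. Appendix A.2 builds the network, Appendix A.3 proves the lower bounds, and Appendix A.4 treats the estimator.

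## A Proofs

Throughout, $\mathbb B_r$ is the closed ball of radius $r$ about the origin, and
$$B_g(x',x)=g(x')-g(x)-\nabla g(x)^\top(x'-x),\qquad \Delta_g(x,v)=g(x+v)+g(x-v)-2g(x).$$

### A.1 Geometry of the Target

Fix $f\in\mathcal C^s$, and write $H=D^2f$ and $|v|_x^2=v^\top H(x)v$. Constants in this subsection depend only on $d,s,\mathcal X$. For $x\in\mathcal X$, let $\sigma(x)$ be the largest $t\in(0,1]$ such that

- $H(x)\succeq t^\gamma I$, and
- every $x'$ with $|x'-x|_x^2\le t$ lies in $\mathcal X$ and satisfies $\frac12H(x)\preceq H(x')\preceq2H(x)$.

Put $\sigma(x)=0$ if there is no such $t$. The sets $\{\sigma\ge t\}$ are closed. The use of a slowly varying local scale follows Fefferman and Phong (1978) and Hörmander (1983, Section 1.4).

**Lemma A.1 (Slow variation).** *There is $c>0$ such that, if $\sigma(x)>0$ and $|x'-x|_x^2\le c\sigma(x)$, then $c\sigma(x)\le\sigma(x')\le\sigma(x)/c$.*

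*Proof.* Let $t=\sigma(x)$ and $\tilde f(w)=f(x+t^{1/2}H(x)^{-1/2}w)/t$. The linear map in this formula has norm at most $t^{1/s}$, so the Hölder seminorm of order $s$ of $\tilde f$ is bounded. Also $\frac12I\preceq D^2\tilde f\preceq2I$ on $\mathbb B_1$. By interpolation, $D^2\tilde f$ has a uniform modulus of continuity there. Hence $\sigma(x')\ge c_1\sigma(x)$ whenever $|x'-x|_x^2\le\sigma(x)/4$, for some $c_1\in(0,1)$.

If $|x'-x|_x^2\le c_1\sigma(x)/8$, then $|x-x'|_{x'}^2\le\sigma(x')/4$, and the two points can be exchanged. ∎

For globally convex polynomials, the degenerate case of the next lemma appears in Slot, Steurer, and Wiedmer (2025). We need it under local convexity.

**Lemma A.2 (Constant Hessian determinant).** *Let $P$ be a polynomial that is convex on a ball, with $\det D^2P$ constant. Then $P$ is quadratic, or $D^2P\,v\equiv0$ for some $v\ne0$.*

*Proof.* Write $W=D^2P$. If the determinant is positive, no eigenvalue of $W$ ever vanishes, so $P$ is convex on $\mathbb R^d$. The Jörgens–Calabi–Pogorelov theorem (Pogorelov 1972) states that a smooth convex function on $\mathbb R^d$ with constant positive Hessian determinant is quadratic.

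Suppose the determinant is zero. Work on a connected open subset of the ball on which $W$ has constant rank. Let $v(x)$ be a smooth field in $\ker W(x)$, and put $A=Dv$. Differentiating $Wv=0$ and using the symmetry of third derivatives gives
$$\partial_vW=-WA=-A^\top W.$$
For any other kernel field $v'$, it follows that $W\partial_vv'=-(\partial_vW)v'=0$. The kernel is the tangent space of the fibres of $\nabla P$, and it is therefore constant along each fibre. So the fibres are flat, and $\nabla P(x+tv(x))=\nabla P(x)$ for small $t$.

Differentiating in $x$ gives
$$W(x+tv(x))=W(x)(I+tA)^{-1}=\sum_{k\ge0}(-t)^kW(x)A^k.$$
The left side is polynomial in $t$, so $WA^k=0$ for large $k$. Since $WA^{2k}=(A^k)^\top WA^k$ and $W\succeq0$, the equality $WA^{2k}=0$ implies $WA^k=0$. Thus $WA=0$. All derivatives of kernel fields lie in the kernel, so the kernel is constant on the open set. A vector in this kernel satisfies $Wv\equiv0$ on $\mathbb R^d$, because $W$ is polynomial. ∎

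**Lemma A.3 (The unstable set is thin).** *For $0<t\le1$, the set $\{\sigma<t\}$ is covered by at most $Ct^{(\gamma-d)/2}\log(2/t)$ subsets of $\mathcal X$, on each of which $f$ is within $Ct$ of its tangent plane at some point of $\mathcal X$. Moreover,*
$$\int_{\{\sigma<t\}}\sqrt{\det H}\le Ct^{\gamma/2}\log(2/t). \tag{A.1}$$

*Proof.* After a change of constants, it suffices to cover $\{\sigma<t/(2d)\}$. Each covering set will satisfy $\int\sqrt{\det H}\le Ct^{d/2}$, which gives (A.1).

*Step 1: reduction to polynomials.* Put $r=t^{1/s}$. Cover $\mathcal X$ by $O(r^{-d})$ convex bodies $U$, each the intersection of $\mathcal X$ with a cube of side $r$. We show that each $U$ needs at most
$$Cr^{d-1}t^{-(d-1)/2}\log(2/t) \tag{A.2}$$
sets. Summing over $U$ gives the stated count.

Add a suitable multiple of $t^\gamma|x|^2$ to a Taylor polynomial of $f$. This yields a polynomial $P$ of degree at most $m$ with
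$$H+t^\gamma I\preceq D^2P\preceq H+Ct^\gamma I\quad\text{on }U.$$
Let $\operatorname{dist}(x)$ denote the distance to $\partial U$. The strip $\{\operatorname{dist}<\sqrt t\}$ is covered by $C(r/\sqrt t)^{d-1}$ balls of radius $\sqrt t$. Their intersections with $U$ have the required properties because $H$ is bounded. It remains to cover
$$Z=\{x\in U:\operatorname{dist}(x)\ge\sqrt t,\ \sigma(x)<t/(2d)\}.$$

*Step 2: cells.* We use a version of the Macbeath regions of Ewald, Larman, and Rogers (1970). The set
$$V_x=\{v:x\pm v\in U,\ \Delta_P(x,v)\le t\}$$
is symmetric and convex. For $x\in Z$, it contains a ball of radius $c\sqrt t$. We claim that
$$x'=x+\epsilon e,\quad e\in V_x,\quad 0<\epsilon\le\tfrac14\quad\Longrightarrow\quad \tfrac12V_x\subset V_{x'}\subset2V_x. \tag{A.3}$$
To check this, subtract from $P$ its tangent plane at $x$, so that $P\ge0$ on $U$ and $P(x\pm e)\le t$. For $v\in V_x$, the identity
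$$x'\pm(1-\epsilon)v=\epsilon(x+e)+(1-\epsilon)(x\pm v)$$
gives $\Delta_P(x',(1-\epsilon)v)\le(1+\epsilon)t$. For $v\in V_{x'}$, the identity
$$x\pm\frac v{1+\epsilon}=\frac{(x'\pm v)+\epsilon(x-e)}{1+\epsilon}$$
gives $\Delta_P(x,v/(1+\epsilon))\le(1+4\epsilon)t/(1+\epsilon)$. Convexity of $\Delta_P$ in its second argument now proves (A.3).

Take $\epsilon=1/(5\sqrt d)$. Choose a maximal family of points $x_q\in Z$ for which the sets $x_q+\epsilon V_{x_q}$ are disjoint. Let $E_q=A_q\mathbb B_1$ be the John ellipsoid, so that $E_q\subset V_{x_q}\subset\sqrt dE_q$. By maximality and (A.3), the sets $x_q+5\epsilon V_{x_q}\subset x_q+E_q$ cover $Z$.

The polynomial $P_q(w)=B_P(x_q+A_qw,x_q)/t$ takes values in $[0,1]$ on $\mathbb B_1$, so its coefficients are bounded. Since $H\preceq D^2P$, we have $B_f(\cdot,x_q)\le t$ on $x_q+E_q$, and the integral of $\sqrt{\det H}$ over this set is at most $Ct^{d/2}$.

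*Step 3: counting the cells.* Define
$$\Xi=|\nabla\log\det D^2P|+\frac1{\max(\operatorname{dist},\sqrt t)}.$$
On $U$, the polynomial $\det D^2P$ takes values in $[t^{\gamma d},C]$, and it has boundedly many intervals of monotonicity on each line. Also $\operatorname{vol}\{x\in U:\operatorname{dist}(x)\le u\}\le Cr^{d-1}u$. Hence $\int_U\Xi\le Cr^{d-1}\log(2/t)$. The bound (A.2) follows once we show that
$$\int_{x_q+\epsilon E_q}\Xi\ \ge\ c\,\frac{\operatorname{vol}E_q}{\operatorname{diam}E_q}\ \ge\ c't^{(d-1)/2}. \tag{A.4}$$
The second inequality holds because $E_q$ contains a ball of radius $c\sqrt t$. For the first, fix a small constant $\epsilon_0$. If $\operatorname{diam}E_q\ge\epsilon_0\operatorname{dist}(x_q)$, the second term of $\Xi$ is enough.

Otherwise, $P_q$ belongs to the compact set $\mathcal P$ of polynomials $p$ of degree at most $m$ that are convex on $\mathbb B_{\sqrt d}$ and satisfy
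$$p(0)=0,\qquad 0\le p\le1\ \text{ on }\mathbb B_1,\qquad p(w)+p(-w)\ge1\ \text{ for }|w|=\sqrt d.$$
The last condition excludes the second alternative of Lemma A.2. Every member of $\mathcal P$ with constant Hessian determinant is therefore quadratic, with a Hessian $W$ satisfying $I/d\preceq W\preceq2I$. By compactness, there is $c>0$ such that one of the following holds:

(a) $\int_{\mathbb B_\epsilon}|\nabla\det D^2P_q|\ge c$;

(b) $\|D^2P_q-W\|\le1/(10d)$ on $\mathbb B_1$, for some such $W$.

In case (a), (A.4) follows by changing variables, since $\det D^2P_q\le C$.

Case (b) is impossible. Since $\|A_q\|\le\epsilon_0r$, the matrix $A_q^\top HA_q/t$ differs from $D^2P_q$ by at most $C\epsilon_0^2$. For small $\epsilon_0$, it would lie between $\frac45W$ and $\frac65W$ throughout $x_q+E_q$. We would also have $H(x_q)\succeq4t(5d\epsilon_0^2r^2)^{-1}I\succeq t^\gamma I$. This gives $\sigma(x_q)\ge t/(2d)$, contrary to $x_q\in Z$. ∎

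### A.2 Universal Approximation

The local building block is Laplace's method with corrected weights. Kruijer, Rousseau, and van der Vaart (2010) use a related correction for mixtures of kernels.

**Lemma A.4 (Local approximation).** *Let $G$ be smooth on $\mathbb B_4$, with $D^2G\succeq I/4$ and $|D^kG|\le C_k$ for all $k\ge2$. Let $\Pi_u$ be its tangent plane at $u$. For every integer $A\ge1$ and all large $M$, there are $O(M^{2d})$ points $u\in\mathbb B_3$ and weights $c_u\in[e^{-M},1]$ such that*
$$\sum_uc_ue^{M\Pi_u(w)}=e^{MG(w)}\big(1+O(M^{-A})\big)\qquad(w\in\mathbb B_2).$$
*The constants and the threshold for $M$ depend only on $d$, $A$ and $(C_k)$.*

*Proof.* As a function of $u$, the phase $B_G(w,u)$ is nonnegative, vanishes at $u=w$, and has bounded derivatives. Its gradient is $D^2G(u)(u-w)$, which has norm at least $|u-w|/4$. For $a\in C_c^\infty(\mathbb B_3)$, Laplace's expansion (Hörmander 1983, Theorem 7.7.5) gives, uniformly in $w\in\mathbb B_2$,
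$$\Big(\frac M{2\pi}\Big)^{d/2}\int e^{-MB_G(w,u)}a(u)\,du=\sum_{k<A}M^{-k}\mathcal L_ka(w)+O(M^{-A}).$$
Here $\mathcal L_0$ is multiplication by $(\det D^2G)^{-1/2}$. Each $\mathcal L_k$ is a differential operator whose coefficients are smooth functions of the derivatives of $G$ of order at least two. The remainder is controlled by finitely many derivatives of $a$.

Set $a_0=(\det D^2G)^{1/2}$ and $a_k=-a_0\sum_{i=1}^k\mathcal L_ia_{k-i}$. Take $a=\zeta\sum_{k<A}M^{-k}a_k$, where $\zeta\ge0$ is a cutoff supported in $\mathbb B_3$ and equal to one near $\mathbb B_2$. Then $a\ge0$ for large $M$, and the left side above is $1+O(M^{-A})$.

Replace the integral by its Riemann sum over $M^{-2}\mathbb Z^d$. The integrand has $k$-th derivatives of size $O(M^k)$, so Poisson summation bounds the resulting error by $O(M^{d/2-k})$ for every $k>d$. The weights $c_u=M^{-2d}(M/2\pi)^{d/2}a(u)$ are at most one. Discarding those below $e^{-M}$ changes the sum by $O(M^{2d}e^{-M})$. ∎

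**Proof of Theorem 2.1.** Fix a large integer $J$ and let $M\to\infty$. All estimates are uniform over $f\in\mathcal C^s$, and constants may also depend on $J$ and $L$. Put
$$t_\ell=M^{-J\rho_\ell},\qquad h_\ell=t_\ell/M,\qquad T_\ell=t_\ell/M^2,\qquad \delta=T_L/M,\qquad\Lambda=\log^2M.$$
By (2.1), $t_{\ell-1}^{\gamma/2}t_\ell^{-d/2}=M^J$.

Take a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,m$. Let $F_\ell$ be the convolution of $f$ with this kernel at scale $h_\ell^{1/s}$. Then
$$|F_\ell-f|\le Ch_\ell,\qquad\|D^2F_\ell-H\|\le Ch_\ell^\gamma,\qquad|D^kF_\ell|\le C_kh_\ell^{1-k/s}\quad(k>m). \tag{A.5}$$

For now we allow zero recursion weights. We construct the layers inductively so that
$$z_\ell\le F_\ell+C\delta\ \text{ on }\mathcal X,\qquad z_\ell\ge F_\ell-C\delta\ \text{ on }\{\sigma\ge t_\ell\}. \tag{A.6}$$
Start with $z_0=F_0=0$. Fix $\ell\ge1$, write $h=h_\ell$ and $T=T_\ell$, and define
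$$\theta(x)=\min\big\{1,(Mt_{\ell-1}/\sigma(x))^\gamma\big\}.$$
For $\ell=1$, we have $\theta\equiv1$.

*Step 1: patches.* Let $\|v\|_x^2=\theta(x)|v|_x^2/h$. On $\{\sigma\ge t_\ell\}$ we have $\theta\sigma\ge t_\ell=Mh$. By Lemma A.1, the quantities $\theta$ and $H$ vary by bounded factors on the $\|\cdot\|_x$-ball of radius $4$ about any point $x$ of this set. In particular, two such balls that meet have comparable norms.

Choose a maximal family of points $x_q\in\{\sigma\ge t_\ell\}$ whose balls of a small fixed radius are disjoint. Their unit balls cover $\{\sigma\ge t_\ell\}$. Each small ball contributes at least $ch^{d/2}$ to $\int\theta^{d/2}\sqrt{\det H}$.

Split $\mathcal X$ into $\{\sigma<Mt_{\ell-1}\}$ and the $O(\log M)$ dyadic ranges of $\sigma$ above that level. By (A.1) and $d\ge1$, each part contributes at most $C(Mt_{\ell-1})^{\gamma/2}\log M$ to the integral. The number of patches is therefore at most
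$$Ch^{-d/2}(Mt_{\ell-1})^{\gamma/2}\log^2M\le CM^{J+d}\log^2M. \tag{A.7}$$

On patch $q$, use the coordinates $w_q=(\theta(x_q)H(x_q)/h)^{1/2}(x-x_q)$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $\mathbb B_1$ and supported in $\mathbb B_2$. Define
$$\phi_q=\frac{e^{2\Lambda\chi(w_q)}}{e^\Lambda+\sum_{q'}e^{2\Lambda\chi(w_{q'})}}.$$
Then $\sum_q\phi_q\le1$ everywhere, and $\sum_q\phi_q\ge1-e^{-\Lambda}$ on $\{\sigma\ge t_\ell\}$. Also $|\log\phi_q|\le C\Lambda$, and $\phi_q\le e^{-\Lambda}$ for $|w_q|\ge2$.

On $|w_q|\le4$, the $k$-th derivatives of $\log\phi_q$ in $w_q$ are $O(\Lambda^k)$. Indeed, overlapping patches have comparable norms. Moreover, the derivatives of a log-sum-exp are polynomials in weighted averages of products of derivatives of its arguments, so their bounds do not depend on the number of terms.

*Step 2: the neurons of one patch.* Fix $q$, and write $\theta=\theta(x_q)$ and $w=w_q$. Put $\tau=t_\ell$ if $\theta=1$, and $\tau=t_{\ell-1}$ otherwise. Define
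$$g=F_\ell-(1-\theta)F_{\ell-1},\qquad \mathcal O=\{|w|^2\le\tau/h\}.$$
Note that $\tau/h\ge M$. The definitions and (A.5) give
$$\theta\sigma(x_q)\ge\tau,\quad\theta H(x_q)\succeq\tau^\gamma I,\quad|g-\theta f|\le\frac{C\tau}M,\quad\|D^2g-\theta H\|\le C\Big(\frac\tau M\Big)^\gamma. \tag{A.8}$$
Thus $\mathcal O\subset\mathcal X$, and $I/3\preceq D_w^2(g/h)\preceq3I$ on $\mathcal O$.

If $\theta<1$, then in fact $\theta\sigma(x_q)\ge M\tau$, and Lemma A.1 gives $\mathcal O\subset\{\sigma\ge t_{\ell-1}\}$. In both cases, the induction hypothesis yields
$$(1-\theta)|z_{\ell-1}-F_{\ell-1}|\le C\delta\quad\text{on }\mathcal O. \tag{A.9}$$

By (A.8), the linear part of the map $w\mapsto x$ has norm at most $h^{1/s}$. So (A.5) bounds the $w$-derivatives of $g/h$ of each order above $m$, and interpolation bounds those of orders $2,\dots,m$ on $\mathbb B_4$. Lemma A.4 therefore applies to
$$G=g/h+M^{-1}\log\phi_q.$$
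Choose $A$ with $M^{-A}\le\delta$. For each resulting node $u$, add to layer $\ell$ the neuron
$$S_{q,u}=(1-\theta)z_{\ell-1}+h\Pi_u(w)+T\log c_u.$$

*Step 3: their contribution.* We claim that, on all of $\mathcal X$,
$$\sum_ue^{(S_{q,u}-F_\ell)/T}=\phi_q\big(1+O(\delta/T)\big)+O(M^{2d}e^{-\Lambda}). \tag{A.10}$$
By (A.9), on $\mathcal O$ the left side equals $(1+O(\delta/T))\,e^{-g/T}\sum_uc_ue^{M\Pi_u}$. Also $e^{MG}=\phi_qe^{g/T}$. We consider four regions.

For $|w|\le2$, the claim follows from Lemma A.4.

For $2\le|w|\le4$, it follows from $\Pi_u\le G$ and $\phi_q\le e^{-\Lambda}$.

For $|w|\ge4$ within $\mathcal O$, we use $\log\phi_q\le0$ to get
$$g/h-\Pi_u\ge\tfrac16|w-u|^2-C(\Lambda/M)|w-u|\ge c|w|^2.$$
Each term of the sum is then $O(e^{-cM})$.

Outside $\mathcal O$, consider the convex function $\theta f-h\Pi_u$. It is at most $C\tau/M$ at $x_q$. By the last display and (A.8), it is at least $c\tau$ on $\partial\mathcal O$. It is therefore at least $c\tau$ on $\mathcal X\setminus\mathcal O$. The induction hypothesis gives $(1-\theta)z_{\ell-1}\le(1-\theta)f+C\tau/M$ on $\mathcal X$. Hence $S_{q,u}\le F_\ell-c\tau/2$ outside $\mathcal O$, and again each term is $O(e^{-c'M})$. This proves (A.10).

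Add a constant neuron equal to $-2$, so that the layer is never empty. Its contribution is $O(e^{-M})$. Summing (A.10) over the polynomially many patches gives
$$e^{(z_\ell-F_\ell)/T}=\big(1+O(\delta/T)\big)\sum_q\phi_q+O(\delta),$$
which proves (A.6).

*Step 4: conclusion.* Add to layer $L$ the tangent planes supplied by Lemma A.3 with $t=t_L$. Their number is $O(t_L^{(\gamma-d)/2}\log M)=O(M^J\log M)$. They lie below $f$ on $\mathcal X$, and their maximum is at least $f-Ct_L$ on $\{\sigma<t_L\}$. By (A.5) and (A.6), the output satisfies
$$f-Ct_L\le y\le f+Ch_L+CT_L\log M\le f+Ct_L\quad\text{on }\mathcal X.$$
By continuity, the zero recursion weights can be replaced by small positive ones.

The affine part of $S_{q,u}$ differs by $o(1)$ in its coefficients from a tangent plane of $g$ at a point of $\mathcal X$. Since $g$ and $\nabla g$ are bounded in terms of $d$ and $s$, the stated parameter bounds hold.

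By (A.7) and Lemma A.4, the network has at most $M^{J+4d}$ neurons for large $M$. With $M=N^{1/(J+4d)}$, the error is $O(N^{-\rho_LJ/(J+4d)})$. Taking $J$ large completes the proof. ∎

### A.3 Lower Bounds

Let $d=1$. In layer $\ell$, write $p_k=e^{(S_k-z_\ell)/T_\ell}$, so that $\sum_kp_k=1$ and $z_\ell'=\sum_kp_kS_k'$. Define the functions
$$\bar\alpha_\ell=\sum_kp_k\alpha_k,\qquad v_\ell=\frac1{T_\ell}\sum_kp_k(S_k'-z_\ell')^2,\qquad\omega_\ell=\sqrt{v_\ell/T_\ell},\qquad\lambda_\ell=\prod_{j>\ell}\bar\alpha_j.$$
Differentiation gives $z_\ell''=\bar\alpha_\ell z_{\ell-1}''+v_\ell$, and hence
$$y''=\lambda_\ell z_\ell''+\sum_{j>\ell}\lambda_jv_j\qquad(0\le\ell\le L). \tag{A.11}$$
Jensen's inequality with the weights $p_k(x)$ gives the first inequality below, and iteration gives the second:
$$B_{z_\ell}(t,x)\ge\bar\alpha_\ell(x)B_{z_{\ell-1}}(t,x),\qquad B_y(t,x)\ge\lambda_\ell(x)B_{z_\ell}(t,x). \tag{A.12}$$
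Write $I(x,r)=[x-r,x+r]$. For smooth convex $g$, we often use
$$\Delta_g(x,r)/r\le\int_{I(x,r)}g''\le\Delta_g(x,2r)/r.$$

**Lemma A.5 (Curvature created by one layer).** *Fix a layer and omit its index. The following hold with an absolute constant $C$.*

*(i) $\int_{\mathbb R}\omega\le2\pi K$.*

*(ii) $\varrho\,T\omega(t)\le\Delta_z(t,\varrho)+CT\log(2K)$ for all $t$ and all $\varrho>0$.*

*(iii) Suppose $\Delta_z(x,R)\le T$, $\Lambda\ge2$ and $0<r\le R/\Lambda$. Then, on $I(x,r)$,*
$$v\le C\Big(z''(x)+\frac{\Lambda}{Rr}\Delta_z(x,2r)+\frac{e^{-\Lambda/4}}{R^2}\Delta_z(x,R)\Big).$$

*Proof.* (i) Order the neurons so that $\alpha_1\le\dots\le\alpha_K$. Put $\pi_k=\sum_{j\ge k}p_j$ and $q_k=p_k/\pi_k$. The functions $S_j-S_k$ with $j\ge k$ are convex, so
$$-\log q_k=\log\sum_{j\ge k}e^{(S_j-S_k)/T}$$
is convex. Thus $q_k$ has at most two intervals of monotonicity.

Since $p_k'=p_k(S_k'-z')/T$, the quantity $\omega^2$ is the Fisher information of $p$. We have $p_k=q_k\prod_{j<k}(1-q_j)$, so the chain rule for Fisher information gives
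$$\omega^2=\sum_k\frac{p_k'^2}{p_k}=\sum_{k<K}\pi_k\frac{q_k'^2}{q_k(1-q_k)}.$$
Therefore $\int\omega\le2K\int_0^1(q(1-q))^{-1/2}dq=2\pi K$.

(ii) Convexity gives $S_k(t)\pm\varrho S_k'(t)\le z(t\pm\varrho)$. Hence
$$\varrho\,|S_k'(t)-z'(t)|\le\Delta_z(t,\varrho)+T\log(1/p_k(t)).$$
Take the $L^2(p)$ norm and use $\sum_kp_k\log^2p_k\le C\log^2(2K)$.

(iii) In this part, $p_k$ means $p_k(x)$. Define
$$X_k(t)=\frac{S_k(x+t)-S_k(x)-z'(x)t}T,\qquad A_k=\max\{X_k(R),X_k(-R)\}.$$
Each $X_k$ is convex and vanishes at zero, and $\sum_kp_ke^{X_k(t)}=e^{B_z(x+t,x)/T}\ge1$. Since $X_k(R)+X_k(-R)\ge0$, and $e^b-1\le2b$ for $b\in[0,1]$,
$$\sum_kp_k(\cosh A_k-1)\le\Delta_z(x,R)/T. \tag{A.13}$$
For $|t|\le r$, convexity gives $|X_k(t)|\le A_kr/R$ and $|X_k'(t)|\le3A_k/R$. A variance is at most the second moment, so
$$v(x+t)\le T\sum_kp_ke^{X_k(t)}X_k'(t)^2.$$

If $A_k>\Lambda$, then $A_k^2e^{A_k/2}\le Ce^{-\Lambda/4}(\cosh A_k-1)$. By (A.13), these indices contribute the last term of the claim.

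If $A_k\le\Lambda$, then $e^{X_k(t)}\le e$. With $u$ denoting the preceding layer,
$$X_k'(t)^2\le2X_k'(0)^2+\frac{12\Lambda}R|X_k'(t)-X_k'(0)|\le2X_k'(0)^2+\frac{12\Lambda\alpha_k}{RT}\int_{I(x,r)}u''.$$
Now use $T\sum_kp_kX_k'(0)^2=v(x)\le z''(x)$. By (A.12), we also have $\bar\alpha(x)\int_{I(x,r)}u''\le\Delta_z(x,2r)/r$. This gives the other two terms. ∎

**Proof of Theorem 2.2.** The network class is invariant under affine changes of the input and positive scalings of the output. We may therefore take $\mathcal X=[-1,2]$.

Put $\beta=s-2$ and $a=\lceil\beta\rceil+1$. Fix a large integer $J$ and a number $\kappa\ge J$. Set
$$M=N^{1/\kappa},\qquad r_i=M^{-i},\qquad\varepsilon=r_J^s.$$
In this proof, constants denoted by $C$ depend only on $s$ and $L$. Constants implicit in $\lesssim$ and $\asymp$, and the threshold for $M$, may also depend on $J$ and $\kappa$. None depends on the network.

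*Step 1: the target.* Fix a smooth, nonzero, 1-periodic function $\psi$ with values in $[0,1]$ that vanishes on $[-\frac14,\frac14]$. Define $f$ by $f(0)=f'(0)=0$ and
$$f''(x)=\sum_{i=1}^Jr_i^\beta\,\psi(x/r_i).$$
After a cutoff outside $\mathcal X$, we have $c_Jf\in\mathcal C^s$ for some $c_J>0$ independent of $M$.

Suppose that $M$ is large and that some $y\in\mathcal D_{L,N}$ satisfies $|y-f|\le\varepsilon$ on $\mathcal X$. We will prove that
$$\kappa(1-\gamma^L)\ge J-C. \tag{A.14}$$

Let $Z$ be the set of $x\in[0,1]$ such that $x/r_i$ is within $1/8$ of an integer for every $i=1,\dots,J$. Its measure is at least $5^{-J}$ for large $M$. For $x\in Z$,
$$f''\le2r_i^\beta\quad\text{on }I(x,r_{i-1}/8)\qquad(1\le i\le J). \tag{A.15}$$

*Step 2: a typical point.* Let $\mu_\ell(x,r)$ be the average of $z_\ell''$ over $I(x,r)$, with $\mu_\ell(x,0)=z_\ell''(x)$. For $0<r\le1$ and $0\le r'\le r/2$, with the convention $0/0=0$,
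$$\int_0^1\frac{\mu_\ell(x,r')}{\mu_\ell(x,r)}\,dx\le6.$$
To see this, cover $[0,1]$ by at most $2/r+1$ intervals $D$ of length $r/2$. For $x\in D$, the interval $I(x,r)$ contains the concentric triple $3D$. Also $\int_D\mu_\ell(x,r')\,dx\le\int_{3D}z_\ell''$. So each $D$ contributes at most $2r$.

By Markov's inequality and Lemma A.5(i), we can fix one $x\in Z$ such that
$$\mu_\ell(x,r')\lesssim\mu_\ell(x,r),\qquad\int_{I(x,r_i)}\omega_\ell\lesssim Nr_i \tag{A.16}$$
for all $\ell$, all $1\le i\le J$, and all $r'<r$ in the list $0,r_1,r_1/16,\dots,r_J,r_J/16$. From now on we write $\mu_\ell(r)$ for $\mu_\ell(x,r)$.

*Step 3: assigning scales to layers.* Let $a+1\le i\le J-1$, and put $r=r_i$, $I=I(x,r)$ and $I'=I(x,r/16)$. The second differences of $y$ and $f$ differ by at most $4\varepsilon\le4M^{-s}r^s$. The $i$-th term of $f''$ and (A.15) therefore give
$$\int_Iy''\gtrsim r^{s-1},\qquad\int_{I'}y''\lesssim M^{-\beta}r^{s-1}. \tag{A.17}$$
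Assign $i$ to the largest $\ell$ for which
$$\int_I\lambda_\ell v_\ell\ge M^{-\beta}r^{s-1}. \tag{A.18}$$
Such an $\ell$ exists by (A.11) and (A.17). By maximality, the nonnegative function $w=y''-\lambda_\ell z_\ell''$ satisfies $\int_Iw\le LM^{-\beta}r^{s-1}$.

Let $\lambda^*=\lambda_\ell(x^*)$ be the maximum of $\lambda_\ell$ on $I$. For $R=2r$ and for $R=r_{i-a}$, (A.12) and (A.15) give
$$\lambda^*\Delta_{z_\ell}(x,R)\le B_y(x+R,x^*)+B_y(x-R,x^*)\le2\Delta_y(x^*,2R)\lesssim R^s. \tag{A.19}$$
We also have $\lambda^*\int_Iz_\ell''\ge\int_I(y''-w)\gtrsim r^{s-1}$. Hence
$$\lambda^*\mu_\ell(r)\asymp r^\beta. \tag{A.20}$$

For either endpoint $e$ of $I$, the inequality $B_y(e,x^*)\ge\lambda^*B_{z_\ell}(e,x^*)$ reads
$$\int|e-t|\,(\lambda^*-\lambda_\ell(t))\,z_\ell''(t)\,dt\le\int|e-t|\,w(t)\,dt,$$
where both integrals are over the interval between $x^*$ and $e$. The left integrand is nonnegative, and $|e-t|\ge r/2$ on $I'$. Adding the two inequalities gives
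$$\int_{I'}(\lambda^*-\lambda_\ell)z_\ell''\le4\int_Iw.$$
Combining this with (A.17) and (A.20), we obtain
$$\mu_\ell(r_i/16)\lesssim M^{-\beta}\mu_\ell(r_i). \tag{A.21}$$
So the average curvature of $z_\ell$ drops by a factor of order $M^\beta$ at each scale assigned to $\ell$. By (A.16), it does not recover at finer scales.

*Step 4: constraints on the temperature.* Keep the notation of Step 3. Apply Lemma A.5(ii) with $\varrho=M^{-\beta-1}/N\le r$, and multiply by $\lambda_\ell(t)$. By (A.12) and (A.15),
$$\lambda_\ell T_\ell\,\omega_\ell\lesssim r^\beta\varrho+\frac{\varepsilon+\lambda^*T_\ell\log N}\varrho\quad\text{on }I.$$
Multiply by $\omega_\ell$ and integrate over $I$. By (A.16) and (A.18),
$$M^{-\beta}r^\beta\lesssim M^{-\beta-1}r^\beta+M^{\beta+1}N^2(\varepsilon+\lambda^*T_\ell\log N).$$
For large $M$, this implies
$$r_i^\beta\le M^CN^2\max\{\varepsilon,\lambda^*T_\ell\}. \tag{A.22}$$

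Next suppose that $i$ is not the largest index assigned to $\ell$. Two applications of (A.21), together with (A.16) and (A.20), give $\lambda^*z_\ell''(x)\lesssim M^{-2\beta}r^\beta$.

Put $R=r_{i-a}$, and suppose that $\lambda^*T_\ell\ge MR^s$. By (A.19), Lemma A.5(iii) applies with $\Lambda=\sqrt M$. It gives
$$\lambda^*v_\ell\lesssim(M^{-2\beta}+M^{1/2-a})r^\beta+e^{-\sqrt M/4}=o(M^{-\beta}r^\beta)\quad\text{on }I,$$
which contradicts (A.18). Thus $\lambda^*T_\ell<MR^s$, and (A.20) yields
$$T_\ell\le M^Cr_i^2\,\mu_\ell(r_i). \tag{A.23}$$

*Step 5: counting scales.* Remove the largest index assigned to each layer. Suppose that the indices $i_1<\dots<i_k$ remain for layer $\ell$, with $k\ge1$. We claim that
$$M^{\beta(k-1)}\le M^CN^2r_{i_k}^2. \tag{A.24}$$
Apply (A.22) at $i_1$. If the maximum is $\varepsilon$, then $r_{i_1}^\beta\le M^CN^2r_{i_k}^s$, and division by $r_{i_k}^\beta$ proves the claim. Otherwise, (A.20) gives the first inequality in
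$$\mu_\ell(r_{i_1})\le M^CN^2T_\ell\le M^{C'}N^2r_{i_k}^2\,\mu_\ell(r_{i_k})\lesssim M^{C'-\beta(k-1)}N^2r_{i_k}^2\,\mu_\ell(r_{i_1}).$$
The second is (A.23), and the third follows from (A.16) and (A.21). Since $\mu_\ell(r_{i_1})>0$, the claim follows again. Taking logarithms in (A.24),
$$k\le\frac2\beta(\kappa-i_k)+C.$$

Let $b_1>\dots>b_P$ be the largest elements of the nonempty remaining classes, so that $P\le L$. Put $b_{P+1}=0$. For $0\le p\le P$, all but at most $a+L+1$ integers in $(b_{p+1},J]$ belong to the first $p$ classes. Hence
$$J-b_{p+1}\le C+\frac2\beta\sum_{j\le p}(\kappa-b_j).$$
With $u_p=\kappa-b_p$ for $p\ge1$ and $u_0=\kappa-J+C$, this reads
$$u_{p+1}\le u_0+\frac2\beta\sum_{j=1}^pu_j.$$
Since $1+2/\beta=1/\gamma$, induction gives $u_{p+1}\le\gamma^{-p}u_0$. Taking $p=P$ yields $\kappa\le\gamma^{-L}(\kappa-J+C)$, which is (A.14).

Finally, let $C$ be the constant in (A.14), and choose $\kappa=(J-C-1)/(1-\gamma^L)$. This is at least $J$ when $J$ is large, and it violates (A.14). So for all large $N$, no network attains the error $\varepsilon$. Since $\rho_L=s(1-\gamma^L)$,
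$$\mathcal E_L(N)\ge c_JN^{-Js/\kappa}=c_JN^{-\rho_LJ/(J-C-1)}.$$
Taking $J$ large completes the proof. ∎

**Proof of Proposition 2.3.** By scaling, it suffices to treat $f(x)=|x|^4$ on $\mathbb B_1$. Suppose that a one-layer network with temperature $T$ has error at most $\varepsilon$, where $\varepsilon$ is small. We first show that $T\le C\varepsilon$.

Along a unit vector $e$, we have
$$e^{\Delta_y(0,te)/T}=\mathbb E\cosh(\zeta t),\qquad\zeta=(a_k-a_{k'})^\top e/T,$$
where $k$ and $k'$ are drawn independently from the softmax weights at zero. Suppose that $\varepsilon\to0$ and $T/\varepsilon\to\infty$ along a sequence. Choose $t\to0$ with $\varepsilon=o(t^4)$ and $t^4=o(T)$. With $b=2t^4/T$,
$$\mathbb E\cosh(j\zeta t)-1=(j^4+o(1))\,b\qquad(j=1,2,3).$$
Put $U=\cosh(\zeta t)-1\ge0$. The three left sides are the expectations of $U$, $4U+2U^2$ and $9U+12U^2+4U^3$. Thus $\mathbb EU\sim b$, $\mathbb EU^2\sim6b$ and $\mathbb EU^3=o(b)$. This contradicts $(\mathbb EU^2)^2\le\mathbb EU\,\mathbb EU^3$.

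Therefore $T\le C\varepsilon$, and the maximum of the neurons, plus $c_{\rm out}$, is within $\varepsilon'=C\varepsilon\log(2N)$ of $f$. On a fixed ball away from the origin, $f$ is strongly convex. Each of the at most $N$ convex cells of the maximum in that ball has diameter $O(\sqrt{\varepsilon'})$. Comparing volumes gives $N(\varepsilon')^{d/2}\ge c$. ∎

### A.4 Sieve M-Estimation

**Proof of Theorem 2.5.** A log-sum-exp of $K$ terms is 1-Lipschitz in its arguments for the supremum norm, and $(\log K)$-Lipschitz in its temperature. On $\mathcal F_n$, every layer is bounded by $C\log(2N)$ on $\mathcal X$. For fixed widths, the output is therefore $C\log(2N)$-Lipschitz in the $O(N)$ bounded parameters, in supremum norms. There are at most $N^L$ choices of widths. So $\mathcal F_n$ has a uniform $1/n$-net of cardinality $e^{O(N\log n)}$.

Let $f^*\in\mathcal F_n$ be the approximant of $f_0$ from Theorem 2.1. By a sub-Gaussian union bound, with probability tending to one, every $g$ in the net satisfies
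$$\frac1n\sum_i\xi_i(g-f^*)(x_i)\le C\sqrt{\frac{N\log n}n}\,\|g-f^*\|_n.$$
Expand the inequality $Q_n(\hat f_n)\le Q_n(f^*)+O_p(1/n)$, and replace $\hat f_n$ by its nearest net point in the noise term. This gives
$$\|\hat f_n-f_0\|_n^2\le\|f^*-f_0\|_n^2+C\sqrt{\frac{N\log n}n}\,\|\hat f_n-f^*\|_n+O_p(1/n).$$
By the triangle inequality and Young's inequality,
$$\|\hat f_n-f_0\|_n^2=O_p\Big(N^{-2\rho_L+2\eta}+\frac{N\log n}n\Big).$$
Substituting the value of $N$ proves the theorem, since $\eta>0$ is arbitrary. ∎
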